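# Sparse Solutions of Sparse Linear Systems: A Short Proof with an Optimal Enumeration Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector is called $k$-sparse if its support has at most $k$ elements. Consider a real system $Ax=b$ with $b\neq 0$ and $r$-sparse rows in $A$. Damaschke proved, for nonnegative $A$ and $b$, that listing the minimal supports of its $k$-sparse nonnegative solutions is fixed-parameter tractable in $r,k$. We give a short, self-contained proof based on a single branching rule, in which one nonzero term of a determinant points the way to each solution. The proof needs no sign conditions on $A$ and $b$. It shows that at most $r^k$ such supports exist, and that they can be listed in $O^*(r^k)$ time, assuming exact arithmetic or rational input. This improves all three of Damaschke's branching bounds and achieves a goal that he left open. The number $r^k$ is attained for all $r$ and $k$.

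**Keywords:** sparse vector, linear system, parameterized algorithm, enumeration, search tree, row rank profile

## 1 Introduction

Let $A=(a_{ij})$ be a real $m\times n$ matrix with at most $r$ nonzeros per row, let $b\neq0$ be a vector of length $m$, and let $r,k\ge1$ be integers. We are interested in the solutions $x\ge0$ of $Ax=b$ with at most $k$ nonzeros.

Damaschke [2] studied this problem for nonnegative $A$ and $b$, where it models the identification of a few proteins in a mixture from measured amounts of peptides. His main theorem says that the minimal supports of such solutions can be enumerated in time $f(r,k)$ times a polynomial. We prove this theorem more simply, and with a smaller $f$.

**Formal notation and results.** We adopt the notation of [2]. For a column set $C$ and a row set $R$, the matrix $A[C]$ consists of the columns in $C$, and $A[R,C]$ is its restriction to the rows in $R$. Appending $b$ to $A[C]$ as a last column gives $(A[C]\mid b)$. We identify rows and columns with their indices. The *support* of $x$ is $\{j: x_j\ne0\}$. A column set is *feasible* if it is the support of a nonnegative solution, and *minimal feasible* if, in addition, none of its proper subsets is feasible. Assuming $b\neq0$ loses nothing in the setting of [2]: for $b=0$ and $A\ge0$, the minimal nonempty supports are just the single zero columns.

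The $O^*$ notation hides factors polynomial in the input size. As in [2], we count exact arithmetic operations and comparisons. Our only numerical tool is Gaussian elimination, which has polynomial bit complexity on rational matrices [5]. Hence our bounds also hold in the bit model for rational input.

In Section 2 we show that there are at most $r^k$ minimal feasible sets of size at most $k$, and we list them in $O^*(r^k)$ time. That section contains the entire proof. In Section 3 we note that the bound is tight, and we recover the non-minimal supports from the list when $A$ is nonnegative and has no zero column. Section 4 closes with some questions. The separate results of [2] on implicit enumeration for $r=2$, on kernels, and on inequalities are not treated here.

**Related literature.** The closest earlier work is [2], which proves the main theorem in three ways. Theorem 4 there finds a small set of rows certifying infeasibility and branches on all their columns, in $O^*(r^kk!)$ time. Theorem 6 maintains an auxiliary system of equations, with a second kind of branch that enlarges this system, and takes $O^*(r^{2k})$ time. Both solve linear programs in the search tree. Theorem 10 adds symbolic vertices, a modification of the hitting set algorithm of [6], and coupled recurrences. It gives a succinct enumeration in $O^*((r-1+2/(r-1))^{2k})$ time, for $r\ge2$. Since
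$$\Big(r-1+\frac{2}{r-1}\Big)^2>(r-1)^2+4>r,$$
our bound implies all three. A bound $O^*((cr)^k)$ with constant $c$ is proposed as a goal at the end of Section 3 of [2], and we obtain $c=1$. We are not aware of an earlier simplification or improvement of these algorithms.

Branching on the at most $r$ variables of one constraint is the standard method for hitting sets. It carries over to equations over the two-element field, where a violated equation always needs one more nonzero variable; see [1] for the parameterized complexity of such systems. The cluster method for sparse codes in [4] is similar, and over larger finite fields it also guesses the values of the variables. That is not an option over the reals.

Our linear algebra is classical. The leading rows defined below are known as the *row rank profile* [3, 7]. The linear solver in [7] also grows a subsystem one row and one column at a time, but it seeks an arbitrary solution and does not branch. Reading a matching off a nonzero determinant is standard too, see [5]. Our contribution is to use these facts to steer the search tree.

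## 2 Branching on Leading Rows

We begin with the familiar description of basic solutions. One direction is Lemma 1 in [2]; we include a proof of both.

**Lemma 1** *A feasible set $S$ is minimal feasible if and only if its columns are linearly independent.*

**Proof.** Let $A[S]x=b$, where all entries of $x$ are positive. If the columns are independent, then $x$ is the only solution of this system, so no proper subset of $S$ is feasible. Otherwise, take $z\ne0$ with $A[S]z=0$, and move $x$ along $z$ or $-z$ until the first entry reaches zero. This gives a nonnegative solution with smaller support. $\diamond$

Thus a set is minimal feasible exactly when $b$ has a unique representation by its columns and all coefficients are positive. Gaussian elimination tests this.

One would like to imitate the hitting set algorithm: solve the equations treated so far with the columns chosen so far, select a violated equation, and branch on its unused columns. With an arbitrary selection this fails. Take
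$$x_1+x_2=2,\qquad x_1=1,\qquad x_2=1,$$
and branch on the first equation. The vector $(2,0)$ violates the second equation, and $(0,2)$ violates the third. Neither equation offers a new column, so the solution $(1,1)$ is missed. The algorithms in [2] overcome this kind of obstacle by creating more branches. We instead select the rows in a way that is consistent across the whole tree.

**Definition 2** *A row of a matrix is* leading *if it is not in the span of the rows above it. (In particular, a zero row is never leading.) For a column set $C$, let $L(C)$ be the set of indices of the leading rows of $(A[C]\mid b)$.*

We need two immediate properties.

1. The rows in $L(C)$ form a basis of the row space of $(A[C]\mid b)$, namely the basis chosen greedily from top to bottom.
2. If $C\subseteq S$, then $L(C)\subseteq L(S)$, because a row in the span of the rows above it remains so when columns are deleted.

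This is all the preparation required for the main result.

**Theorem 3** *Let $b\ne0$, and let all rows of $A$ be $r$-sparse. Then $Ax=b$ has at most $r^k$ minimal feasible sets of size at most $k$, and they can be listed in $O^*(r^k)$ time.*

**Proof.** We build a search tree whose nodes are pairs $(R,C)$ of a row set and a column set of equal size. The root is $(\emptyset,\emptyset)$, and there is one rule:

> If $|R|<k$ and $L(C)\setminus R\neq\emptyset$, let $i$ be the first row in $L(C)\setminus R$. Create a child $(R\cup\{i\},\,C\cup\{j\})$ for every $j\notin C$ with $a_{ij}\ne0$.

The tree has depth at most $k$ and outdegree at most $r$, hence at most $r^k$ leaves. We collect the sets $C$ at the leaves that are minimal feasible, and remove duplicates by sorting. Every node takes polynomial time, by Gaussian elimination. It remains to show that every minimal feasible set $S$ with $|S|\le k$ appears at a leaf.

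By Lemma 1, both $A[S]$ and $(A[S]\mid b)$ have rank $|S|$. By (1), the set $L(S)$ consists of $|S|$ rows, and after deletion of the column $b$ they span the row space of $A[S]$. Hence $A[L(S),S]$ is square and nonsingular. A nonzero term in the expansion of its determinant gives a bijection
$$\pi:L(S)\to S\qquad\text{with}\qquad a_{i,\pi(i)}\ne0\ \text{ for all } i\in L(S).$$

Call a node $(R,C)$ *good* if $R\subseteq L(S)$ and $C=\pi(R)$. The root is good. Consider a good node with $C\ne S$, so that $|R|<|S|\le k$. The columns in $C$ are independent. They do not span $b$, since the unique representation of $b$ by $S$ uses every column of $S$. Thus (1) gives $|L(C)|=|C|+1>|R|$, and the rule selects a row $i\in L(C)\setminus R$. By (2) we have $i\in L(S)$. As $\pi(i)\notin C$ and $a_{i,\pi(i)}\neq0$, the child with $j=\pi(i)$ exists, and it is good.

Following good children, we arrive at a good node with $C=S$. There $R=L(S)$, so this node is a leaf. $\diamond$

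Note that a node with $C\subset S$ need not lead to $S$. In the example above, both children of the root select the second row. The child with $C=\{1\}$ is a dead end, whereas the child with $C=\{2\}$ reaches $\{1,2\}$. One surviving path per solution is enough, and the determinant supplies it. This is why no additional branches are needed.

We also remark that the path to $S$ was found without using signs. We only used that $S$ is independent and that the representation of $b$ involves all its columns. Over any field, the same tree therefore finds all inclusion-minimal sets of at most $k$ columns whose span contains $b\neq0$.

## 3 Tightness and Non-Minimal Solutions

No algorithm that writes out the minimal feasible sets one by one can improve on the factor $r^k$.

**Proposition 4** *For all $r,k\ge1$, some system with a $0,1$-matrix, $r$-sparse rows and positive right-hand side has exactly $r^k$ minimal feasible sets of size $k$.*

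**Proof.** Take $k$ disjoint blocks of $r$ variables, and require that each block sums to $1$. A set is feasible exactly when it meets every block. So the minimal feasible sets are those with one variable from each block. $\diamond$

As observed in [2], the minimal feasible sets of a nonnegative system also determine its other solutions. We include the standard argument, so that this part of the result is covered as well. Zero columns must be excluded here, because they can be added to any support.

**Corollary 5** *In the setting of Theorem 3, let $A$ be nonnegative and have no zero column. Then every nonnegative solution $x$ is a convex combination of solutions whose supports are minimal feasible subsets of the support of $x$. Moreover, listing the supports of all $k$-sparse nonnegative solutions is fixed-parameter tractable in $r,k$.*

**Proof.** We use induction on the size of the support $S$ of $x$. If $S$ is minimal feasible, the first claim is trivial. Otherwise Lemma 1 gives a vector $z\ne0$ with $Az=0$ and support contained in $S$. By the assumptions on $A$, this vector has entries of both signs. Move $x$ along $z$, and also along $-z$, until the first entry in $S$ reaches zero. Then $x$ lies between two nonnegative solutions whose supports are proper subsets of $S$, and the inductive hypothesis applies to both.

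Hence every feasible set of size at most $k$ is a union of minimal feasible sets, and $k$ of them suffice, one for each element. Conversely, a union of feasible sets is feasible, as we can average the solutions. So we form the unions of all $k$-tuples from the list in Theorem 3, with repetitions allowed, and keep those of size at most $k$. There are at most $r^{k^2}$ tuples. $\diamond$

## 4 Conclusions

Once the rows are taken from the row rank profile, the elementary search tree for hitting sets also enumerates minimal feasible sets, with the same depth $k$ and the same branching number $r$. This settles the worst-case cost of listing them explicitly, up to polynomial factors. Proposition 4 does not rule out faster algorithms for finding one sparse solution, or for computing a succinct description of all of them. For hitting sets, one solution can be found with a base smaller than $r$ [6], and it is natural to ask whether such refinements can be combined with branching on leading rows.
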